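# THE FIRST-ORDER COMPLEXITY OF ℓ₁-NORM MINIMIZATION FOR RANDOM SIGNALS IN DETERMINISTIC INCOHERENT TIGHT FRAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many iterations are needed to minimize the ℓ₁-norm of the coefficients of a signal in an overcomplete dictionary, subject to a bound $\delta\ge0$ on the residual. The dictionary may be any tight frame of fixed redundancy whose atoms have nearly equal norms and small inner products, such as a cosine basis joined with a wavelet basis of fixed depth. Only the signal is random. It is synthesized from i.i.d. symmetric sub-Gaussian coefficients with no atom at zero, and $\delta$ is at most a fixed fraction of its norm. In the limit of vanishing coherence, taken at fixed $k$, a smoothing method with preset parameters reaches the error $k^{-3}e^{-\delta k}$ per coefficient in $\mathcal O(k)$ iterations. Its complexity is therefore $\mathcal O(\epsilon^{-1/3})$, against $\mathcal O(1/\epsilon)$ in the general theory. We prove a matching lower bound, on each such sequence of dictionaries, for methods built from dictionary products and odd Lipschitz coordinatewise maps. The proof needs neither a rate of decay for the coherence nor strong convexity.

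***Index Terms*—** convex optimization, first-order methods, smoothing, continuation, basis pursuit, universality.

## 1. INTRODUCTION

First-order methods are the usual tool for computing sparse representations, because the dictionaries of signal processing come with fast transforms. Nesterov's smoothing technique [1] reaches an accuracy $\epsilon$ in $\mathcal O(1/\epsilon)$ iterations, and this order is optimal for general problems with a bilinear max-structure [2].

In practice one does better by lowering the smoothness parameter during the run [3]. Jensen, Østergaard and Jensen [4] lowered it at every iteration and proved an error bound of order $1/\log k$. Their measurements were far better, with a complexity near $1/\sqrt\epsilon$ for total variation denoising. They also saw a lower complexity than that of fixed smoothing for ℓ₁-norm minimization in the union of a cosine basis and a three-level wavelet basis, both for an image and for white Gaussian signals. This raises the question of what the complexity of that problem really is.

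Error bounds explain some of the gain from continuation [5, 6], but their constants depend on the instance. For random linear programs, the resulting estimates in [7] grow polynomially with the dimension. Linear rates are known when a sparse signal is recovered exactly [8], which does not happen for the signals considered here. Average-case optimal methods have been derived for quadratic objectives [9]. Message passing gives precise asymptotics for Gaussian matrices [10–12] and rotationally invariant matrices [13, 14], as well as lower bounds on the estimation error of first-order methods [15, 16].

Deterministic matrices often behave like random ones [17]. Theorems of this kind for iterative methods appear in [18–20], see also [21]. The closest is that of Dudeja, Sen and Lu [19]. For a dictionary with $N$ atoms it needs inner products of size $N^{-1/2+o(1)}$, and its conclusions about minimizers assume a strongly convex regularizer.

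In this paper we find the complexity for all incoherent tight frames, in the limit of vanishing coherence and for random signals. This includes the dictionary and the Gaussian signals of [4]. Within the class of methods defined in Sec. 2, the complexity is of order $\epsilon^{-1/3}$ for $\epsilon\ge\delta^3$, and convergence is linear beyond that accuracy. For $\delta=0$, we know of no earlier dimension-independent exponent better than that of $\mathcal O(1/\epsilon)$ for such signals in an explicit incoherent dictionary. Sec. 3 introduces a limit problem and proves the lower bound there, and Sec. 4 gives the method. Sec. 5 shows that the iterates and the optimal value converge to those of the limit problem, however slowly the coherence decays.

## 2. A SMOOTHING METHOD

Let $B\in\mathbb R^{m\times N}$ satisfy $BB^T=I$, and consider

$$\text{minimize}\ \ \frac1N\sum_i|x_i|\qquad\text{subject to}\ \ \|Bx-b\|_2\le\delta\sqrt N. \tag{1}$$

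The matrix $P=B^TB$ is an orthogonal projection. Fix $\alpha\in(0,1)$ and define the coherence

$$\chi=\max_{i,j}\,|(P-\alpha I)_{ij}|.$$

For two orthonormal bases we have $B=[B_1,B_2]/\sqrt2$ and $\alpha=1/2$, and $\chi$ is half their mutual coherence. Suppose $B_1$ is the two-dimensional cosine basis and $B_2$ is a wavelet basis with a fixed finite filter and a fixed number of levels. Cosine atoms have entries at most $2/\sqrt m$ and the wavelets have bounded support, so $\chi=\mathcal O(N^{-1/2})$.

The signal is $b=By$, where the $y_i$ are independent copies of a variable $Y$. We assume that $Y$ is symmetric and sub-Gaussian, with $\mathbb EY^2=1$ and $\Pr(Y=0)=0$. A Gaussian $Y$ gives a white Gaussian $b$. A sparse symmetric variable plus a Gaussian gives a sparse signal in white noise.

We take $0\le\delta\le\delta_1$ for a fixed $\delta_1<\sqrt\alpha$. For $\delta>\sqrt\alpha$ the zero vector is asymptotically feasible. Throughout, $c$ and $C$ are positive constants that depend only on $\alpha$, $\delta_1$ and the law of $Y$, and may change from line to line.

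From now on norms are normalized: $\langle v,v'\rangle=N^{-1}\sum v_iv_i'$, $\|v\|^2=\langle v,v\rangle$ and $\|v\|_1=N^{-1}\sum|v_i|\le\|v\|$. The constraint becomes $\|P(x-y)\|\le\delta$. By duality, the optimal value is

$$f_N^*=\max\{\langle y,u\rangle-\delta\|u\| : u\in\operatorname{ran}P,\ |u_i|\le1\text{ for all }i\}. \tag{2}$$

Infeasible points are judged by the exact penalty

$$f(x)=\|x\|_1+2\,(\|P(x-y)\|-\delta)_+,$$

whose minimum is also $f_N^*$.

A *first-order method with $k$ products* is a finite list of instructions that does not depend on $N$ or $B$. It starts from $y$, and each instruction creates a new vector in one of three ways:

1. Apply an odd Lipschitz function $F:\mathbb R^j\to\mathbb R$ coordinatewise to $j$ earlier vectors.
2. Multiply an earlier vector by a continuous function of finitely many *statistics*. A statistic is the average over coordinates of an even continuous function, of at most quadratic growth, of earlier vectors.
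3. Multiply an earlier vector by $P$. This is allowed at most $k$ times.

Oddness means that the method does not depend on the signs chosen for the atoms. With preset parameters, the class contains the standard proximal gradient, primal-dual and splitting methods, and the method of [4] applied directly to (1).

**Theorem 1.** *Fix $\delta\in[0,\delta_1]$ and an integer $k\ge1$, and take any sequence of dictionaries as above with $\chi\to0$. Then $f_N^*$ converges in probability to a positive constant that does not depend on the sequence. Moreover:*

*(a) Algorithm* **Recentre** *of Sec. 4 uses at most $Ck$ products and returns a feasible $x$. With probability tending to one,*
$$\|x\|_1-f_N^*\le k^{-3}e^{-\delta k}.$$

*(b) For each first-order method with $k$ products, with probability tending to one, the output satisfies*
$$f(x)-f_N^*\ge c\,k^{-3}e^{-C\delta k}.$$

For small $\epsilon$, the number of products needed in this limit is therefore

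$$\Theta(\epsilon^{-1/3})\quad\text{if }\epsilon\ge\delta^3,\qquad\qquad\Theta\big(\delta^{-1}\log(2\delta^3/\epsilon)\big)\quad\text{if }\epsilon\le\delta^3.$$

A method that branches a bounded number of times, for instance on restart tests, runs one of finitely many lists. Part (b) covers it by a union bound.

Our algorithm sees $y$ only through $Py=B^Tb$, and it uses a single subroutine. Write $X=(x,r)$, where $r\in\operatorname{ran}P$ and $\|r\|\le\delta$, and put $R(X)=P(x-y)-r$. Smoothing the constraint $R(X)=0$ with parameter $\mu$ and centre $u\in\operatorname{ran}P$ gives

$$f_\mu(X;u)=\|x\|_1-\langle u,R(X)\rangle+\frac{\|R(X)\|^2}{2\mu}.$$

The last two terms have a $(2/\mu)$-Lipschitz gradient. Let $X^+=\textbf{FISTA}(X,u,\mu,n)$ be the result of $n$ steps of the method in [22], started at $X$. Each step uses one product, a soft thresholding and a projection onto a ball. In any Hilbert space, and for every admissible $X'$,

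$$f_\mu(X^+;u)\le f_\mu(X';u)+\frac{4\|X-X'\|^2}{\mu n^2}. \tag{3}$$

This is [22, Thm. 4.4], whose proof does not use the optimality of $X'$.

## 3. A LIMIT PROBLEM

### 3.1. The Space

Put $s=\sqrt{\alpha(1-\alpha)}$, $\nu=(1-2\alpha)/s$ and $\beta=s/\alpha$. A self-adjoint operator $P=\alpha I+sM$ is a projection exactly when

$$M^2=I+\nu M. \tag{4}$$

We build such an operator on a space of random variables. The basis is an analogue of the tree basis of [23].

Let $\mathcal T_0$ be the set of orthonormal polynomials of odd degree in $Y$. Given $\mathcal T_0,\dots,\mathcal T_\ell$, introduce a new independent standard Gaussian $g_q$ for each $q\in\mathcal T_\ell$. Consider the finite products of an orthonormal polynomial in $Y$ and normalized Hermite polynomials in distinct Gaussians introduced so far. Let $\mathcal T_{\ell+1}$ consist of those products that have odd total degree and involve a new Gaussian, except the $g_q$ themselves.

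Let $H$ be the space of square-integrable functions of all these variables that are odd under a simultaneous change of sign. We set $\langle v,v'\rangle=\mathbb Evv'$ and $\|v\|_1=\mathbb E|v|$. Polynomials are dense because $Y$ is sub-Gaussian. Hence the elements $q$ and $g_q$ together form an orthonormal basis of $H$.

Write $H=\mathcal Q\oplus\mathcal G$ accordingly, and let $J:\mathcal Q\to\mathcal G$ be the unitary map $q\mapsto g_q$. The elements of $\mathcal G$ are jointly Gaussian and independent of $Y$. Define

$$Mq=g_q,\qquad Mg_q=q+\nu g_q.$$

Then (4) holds, and $P=\alpha I+sM$ satisfies

$$\operatorname{ran}P=\{v+\beta Jv:v\in\mathcal Q\},\qquad\ker P=\{Jv-\beta v:v\in\mathcal Q\}. \tag{5}$$

The problem and methods of Sec. 2 make sense in $H$, with $y=Y$ and expectations in place of averages.

Let $\mathcal F_\ell$ be generated by $Y$ and the $g_q$ with $q\in\mathcal T_0\cup\dots\cup\mathcal T_{\ell-1}$. Let $H_\ell$ be the space of $\mathcal F_\ell$-measurable elements of $H$. Since $PH_\ell\subset H_{\ell+1}$, a method with $k$ products has its output in $H_k$.

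### 3.2. The Solution

Let $Z$ be standard Gaussian and independent of $Y$, and let $[\,\cdot\,]_\tau$ denote clipping to $[-\tau,\tau]$. For $a>\delta\sqrt{1-\alpha}/\alpha$, define $p$ and $\tau$ by

$$p=\alpha-\delta\sqrt{1-\alpha}/a,\qquad\Pr(|Y+aZ|>\tau)=p.$$

We choose $a$ so that

$$\mathbb E[Y+aZ]_\tau^2=\frac{(1-p)^2a^2}{1-\alpha}. \tag{6}$$

To see that this is possible, compare the two sides in three regimes.

- If $a$ is small, then $\tau$ stays away from zero, because $p\le\alpha$ and $Y$ has no atom at zero. The left side is larger.
- If $a$ is not small and $p$ is small, then $\tau$ is large. The left side exceeds the right by $1-\delta^2/\alpha+o(1)>0$.
- If $a\to\infty$, divide by $a^2$. The left side tends to $\mathbb E[Z]_t^2$, where $\Pr(|Z|>t)=\alpha$. This is less than $\mathbb EZ[Z]_t=1-\alpha$, the limit of the right side.

These comparisons are uniform in $\delta\le\delta_1$. Hence a solution exists, with $a,\tau,p\in[c,C]$ and $c\delta\le\alpha-p\le C\delta$.

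For $w\in\mathcal G$ with $\|w\|=a$, put

$$T(w)=\beta\Big(\frac{[Y+w]_\tau}{1-p}-w\Big).$$

This is a divergence-free denoiser as in [13, 14]. Its pointwise derivative $\dot T$ with respect to $w$ has mean zero, and

$$\Lambda:=\mathbb E\dot T^2=\frac{\beta^2p}{1-p}\in\big[\max(c,1-C\delta),\,1\big].$$

Gaussian integration by parts gives $T(w)\in\mathcal Q$. Together with (6), it also gives $\|T(w)\|=a$. So $JT$ maps the sphere of radius $a$ in $\mathcal G$ to itself.

For two points on this sphere, $\|T(w)-T(\tilde w)\|^2$ is a continuous function of $d^2=\|w-\tilde w\|^2$. By Gaussian interpolation, its derivative with respect to $d^2$ is

$$\mathbb E\,\dot T(w)\dot T(\tilde w)=\Lambda-\tfrac12\mathbb E(\dot T(w)-\dot T(\tilde w))^2<1,\qquad0<d<2a.$$

A self-map of a complete metric space has a fixed point if it takes each distance $d>0$ to at most $\phi(d)<d$, with $\phi$ continuous [24]. We may therefore fix $w$ with $w=JT(w)$, and set

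$$z=Y+w,\qquad x^*=z-[z]_\tau,\qquad u^*=[z]_\tau/\tau.$$

Then $|u^*|\le1$ and $u^*x^*=|x^*|$. Also $[z]_\tau=(1-p)(w+J^{-1}w/\beta)$, so $u^*\in\operatorname{ran}P$ by (5). The definition of $P$ gives $Pw=\frac{1-\alpha}{1-p}[z]_\tau$. Since $x^*-Y=w-[z]_\tau$, we obtain from (6)

$$r^*:=P(x^*-Y)=-\frac{\alpha-p}{1-p}[z]_\tau=-\gamma u^*,\qquad\gamma=\delta/\|u^*\|.$$

Put $X^*=(x^*,r^*)$ and $f^*=\|x^*\|_1$. Then

$$f^*=\mathbb E(|Y+aZ|-\tau)_+=\langle Y,u^*\rangle-\delta\|u^*\|>0. \tag{7}$$

For $X=(x^*+h,r^*+\eta)$, the constraint $\|r\|\le\delta$ reads

$$\|\eta\|^2\le2\gamma\langle u^*,\eta\rangle. \tag{8}$$

The convex functions

$$D_1(h)=\|x^*+h\|_1-\|x^*\|_1-\langle u^*,h\rangle,\qquad D(X)=D_1(h)+\langle u^*,\eta\rangle$$

are thus nonnegative. Using $R(X)=Ph-\eta$, we have

$$\|x\|_1-f^*=D(X)+\langle u^*,R(X)\rangle. \tag{9}$$

In particular, $x^*$ solves the limit problem.

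### 3.3. Growth Around the Solution

We treat the two cases below together. The last column is a nonnegative cost attached to a test vector $\varphi\in H$.

| Subspace $L$ | $\alpha_L$ | Event $A$ | Cost $\Gamma(\varphi)$ |
|---|---|---|---|
| $\operatorname{ran}P$ | $\alpha$ | $\lvert z\rvert>\tau$ | $D_1(\varphi)$ |
| $\ker P$ | $1-\alpha$ | $\lvert z\rvert<\tau$ | $-\langle\varphi,x^*\rangle$ if $\lvert u^*+\varphi\rvert\le1$, otherwise $+\infty$ |

Let $\vartheta=\Pr(A)-\alpha_L$. It equals $p-\alpha$ in the first case and $\alpha-p$ in the second.

**Lemma 1.** *There is a constant $\kappa_1>0$ with the following property. Let $0<\theta\le1$ and $\vartheta\ge-\kappa_1\theta$. For every $v\in L$ with $\|v\|=\theta$, there is $\varphi\in H$ with*
$$\|\varphi\|\le\theta,\qquad\Gamma(\varphi)\le\theta^3,\qquad\langle v,\varphi\rangle-\Gamma(\varphi)\ge\kappa_1\theta^2(\theta+\vartheta_+).$$

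*Proof.* Let $v^*$ be the projection of $w$ onto $L$. It is a function of $(Y,w)$ with norm in $[c,C]$. Write $v=\sigma v^*+v'$ with $v'\perp v^*$, and let $\theta'=\|v'\|$.

By (5), the $\mathcal Q$-component of $v'$ has norm $\sqrt{\alpha_L}\,\theta'$. Its $\mathcal G$-component is $\sqrt{1-\alpha_L}\,\theta'\zeta$ for a unit vector $\zeta\in\mathcal G$ orthogonal to $w$. Thus $\zeta$ is standard Gaussian and independent of $(Y,w)$.

Put $\Delta=\big||z|-\tau\big|$, and let $e$ equal $\operatorname{sign}v^*$ on $A\cap\{\Delta\ge\tau/2\}$ and zero elsewhere. In the first case $v^*$ is a positive multiple of $u^*$. In the second, $v^*=\frac{\alpha-p}{1-p}z-Y$ on $A$. In both cases $\langle e,v^*\rangle>0$, and compactness of the parameter range gives $\langle e,v^*\rangle\ge c$.

Let $\lambda>0$ be small. Until it is fixed at the end of the proof, constants do not depend on it. Define two events:

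- $\Omega_0$: $A$ holds and $2(1+\tau)\lambda^2\theta|\zeta|\le\Delta$.
- $\Omega_1$: $A$ fails, $\Delta\le\lambda\theta$, $|\zeta|\le1$, and the sign of $\zeta$ points from $z$ towards the nearer of $\pm\tau$.

Let $\xi=\zeta1_{\Omega_0\cup\Omega_1}\in H$ and $\psi=\mathbb E\xi^2=\langle\xi,\zeta\rangle$. The density of $z$ given $Y$ is bounded, and the density of $z$ is bounded below near $\pm\tau$. So passing from $A$ to $\Omega_0$ lowers $\psi$ by at most $C\lambda^2\theta$, while $\Omega_1$ adds between $c\lambda\theta$ and $C\lambda\theta$. If $\vartheta\ge-\lambda^2\theta$, it follows that

$$\psi-\alpha_L\ge c\lambda\theta+\vartheta_+,\qquad\psi(1-\psi)\ge c.$$

The conditional mean of $\xi$ given $(Y,w)$ is bounded by one. It vanishes unless $A$ fails and $\Delta\le\lambda\theta$. Therefore $\langle\xi,e\rangle=0$ and $|\langle\xi,v^*\rangle|\le C\lambda\theta$.

For real $t$ we have $\|\xi-\psi\zeta+te\|^2\le\psi(1-\psi)+t^2$. Since $\zeta\perp\mathcal Q$, the Cauchy–Schwarz inequality gives

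$$\begin{aligned}\langle v',\xi+te\rangle&\ge\theta'\Big(\sqrt{1-\alpha_L}\,\psi-\sqrt{\alpha_L}\sqrt{\psi(1-\psi)+t^2}\Big)\\&\ge c\theta'(\psi-\alpha_L)-C\theta t^2.\end{aligned}$$

For $t$ with the sign of $\sigma$, we also have $\sigma\langle v^*,\xi+te\rangle\ge ct\sigma-C|\sigma|\lambda\theta$. Take $t$ to be a small constant multiple of $\sigma/\theta$, so that $|t|\le C$. Adding the two estimates and using Young's inequality on $|\sigma|\lambda\theta$, we get

$$\langle v,\xi+te\rangle\ge c\theta'(\lambda\theta+\vartheta_+)+c\sigma^2/\theta-C\lambda^2\theta^3\ge c\theta(\lambda\theta+\vartheta_+).$$

The last step holds for small $\lambda$, because $\theta'\ge\theta/2$ or $|\sigma|\ge c\theta$.

Now let $\varphi=\lambda^2\theta(\xi+te)$. On $A$ we have $|\varphi|\le\Delta/(1+\tau)$ for small $\lambda$, so the pointwise cost is zero in both cases. On $\Omega_1$ the choice of sign makes the pointwise cost at most $C|\varphi|\Delta\le C\lambda^3\theta^2$. Elsewhere $\varphi=0$. Hence $\Gamma(\varphi)\le C\lambda^4\theta^3$, while $\langle v,\varphi\rangle\ge c\lambda^2\theta^2(\lambda\theta+\vartheta_+)$. A sufficiently small fixed $\lambda$ proves the lemma. ∎

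Two consequences drive the rest of the analysis. The first is an error bound. The second limits the cost of producing a prescribed residual.

**Lemma 2.** *Let $0<\theta\le1$ and $\omega=\max(\theta,\delta)$. There are constants $C_0\ge1$ and $\kappa\in(0,1]$, independent of $\theta$ and $\delta$, such that:*

*(i) Every admissible $X$ satisfies*
$$\|X-X^*\|\le C_0\theta+C_0\,\frac{D(X)+\theta\|R(X)\|}{\theta\omega}.$$

*(ii) Every vector in $\operatorname{ran}P$ of norm at most $\kappa\theta\omega$ equals $R(X^\circ)$ for an admissible $X^\circ$ with $\|X^\circ-X^*\|\le\theta$ and $D(X^\circ)\le\theta^2\omega$.*

*Proof.* (i) By (8), $\|\eta\|\le\sqrt{2\gamma D(X)}\le C\delta\theta+D(X)/\theta$. Also $\|Ph\|\le\|R(X)\|+\|\eta\|$. It remains to bound $h_0=h-Ph$, and we may assume $\|h_0\|\ge\theta$.

Apply Lemma 1 to $\theta h_0/\|h_0\|\in\ker P$. The inequality $\|x^*+h\|_1\ge\langle u^*+\varphi,x^*+h\rangle$ says that $\langle\varphi,h\rangle-\Gamma(\varphi)\le D_1(h)$. Since $\Gamma\ge0$ and $\theta+\vartheta\ge c\omega$,

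$$c\theta\omega\|h_0\|\le\langle\varphi,h_0\rangle-\Gamma(\varphi)\le D_1(h)+\theta\|Ph\|.$$

These three estimates give (i).

(ii) The set of permitted $X^\circ$ is convex and weakly compact, so its image under $R$ is closed and convex. By separation, it is enough to find, for each $v\in\operatorname{ran}P$ of norm $\theta$, a permitted $X^\circ$ with $\langle v,R(X^\circ)\rangle\ge c\theta^2\omega$.

If $\delta/\theta$ is below a small constant, Lemma 1 provides $X^\circ=(x^*+\varphi,r^*)$. Otherwise $\delta\ge c\omega$. Write $v=\sigma u^*+v'$ with $v'\perp u^*$, and let $t$ be a small constant.

If $\|v'\|/\theta$ is below a small constant, take $\eta=0$ and $h=t\theta\operatorname{sign}(\sigma)e$, with $e$ as in the first case of Lemma 1. Then $D=0$ and $\langle v,h\rangle\ge c\theta^2$.

If not, take $h=0$ and
$$\eta=\gamma\big(-tv'+t^2\theta^2u^*/\|u^*\|^2\big).$$
This satisfies (8) and $\|\eta\|\le\theta$. Moreover $D=\gamma t^2\theta^2\le\delta\theta^2$ and $-\langle v,\eta\rangle=\gamma(t\|v'\|^2-t^2\theta^2\sigma)\ge c\delta\theta^2$. ∎

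### 3.4. A Lower Bound

As in [15, 16], we measure how much of the target is still undetermined after each product. Let $a_\ell=\|w-\mathbb E[w|\mathcal F_\ell]\|$, so that $a_0=a$.

The coefficient of $w$ on $g_q$ equals the coefficient of $T(w)$ on $q$. Hence $a_{\ell+1}$ is the distance from $T(w)$ to $H_\ell$. Given $\mathcal F_\ell$, the variable $w$ is Gaussian with variance $a_\ell^2$. Keeping only the first Hermite coefficient, we obtain

$$a_{\ell+1}^2=\mathbb E\operatorname{Var}(T(w)|\mathcal F_\ell)\ge a_\ell^2\,\mathbb E\big(\mathbb E[\dot T|\mathcal F_\ell]\big)^2=a_\ell^2\big(\Lambda-\mathbb E\operatorname{Var}(\dot T|\mathcal F_\ell)\big).$$

Take two copies of $z$ that are independent given $\mathcal F_\ell$. The last variance is at most $C$ times the probability that $\tau$ or $-\tau$ lies between them. Their mean has bounded density and is independent of their difference, so this probability is at most $Ca_\ell$. Thus $a_{\ell+1}^2\ge a_\ell^2(\Lambda-Ca_\ell)$.

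When $a_\ell$ is bounded away from zero, $\mathbb E\operatorname{Var}(T(w)|\mathcal F_\ell)$ is a positive continuous function of parameters in a compact set. So $a_{\ell+1}\ge ca_\ell$ in all cases. Combining the two bounds gives

$$\frac1{a_{\ell+1}}\le\frac{1+C\delta}{a_\ell}+C,\qquad\text{hence}\qquad a_k\ge\frac ck\,e^{-C\delta k}.$$

The $\mathcal G$-component of $x^*$ is $pw$, so every $x\in H_k$ has $\|x-x^*\|\ge pa_k$. Let $r$ be the projection of $P(x-Y)$ onto the ball of radius $\delta$. Then (9) gives $f(x)-f^*\ge D(X)+\|R(X)\|$. Lemma 2(i), with $\theta$ a small constant multiple of $a_k$, now yields

$$f(x)-f^*\ge c\,k^{-3}e^{-C\delta k}\qquad\text{for all }x\in H_k. \tag{10}$$

## 4. ITERATED SMOOTHING

We now match (10) in the limit problem. From (9),

$$f_\mu(X;u)-f^*=D(X)-\langle u-u^*,R(X)\rangle+\frac{\|R(X)\|^2}{2\mu}, \tag{11}$$

and consequently

$$D(X)+\frac{\|R(X)\|^2}{4\mu}\le f_\mu(X;u)-f^*+\mu\|u-u^*\|^2. \tag{12}$$

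### 4.1. Moving the Centre

The first phase is an inexact method of multipliers, compare [25, 26]. Let $\rho_0\ge1$ be a constant that bounds $\|X^*\|$ and $\|u^*\|$. Suppose that $\|X-X^*\|\le\rho$ and $\|u-u^*\|\le\rho$, with $\rho\le\rho_0$. Compute

$$\mu=c_1(\rho+\delta),\qquad X^+=\textbf{FISTA}\Big(X,u,\mu,\Big\lceil\frac{C_1}{\rho+\delta}\Big\rceil\Big),\qquad u^+=u-\frac{R(X^+)}{\mu}.$$

We show that both errors become at most $\rho/2$.

Let $c_0=\min\{1/\rho_0,\,1/(4C_0),\,\kappa/16\}$, $\theta=c_0\rho$ and $\omega=\max(\theta,\delta)$. Choose $c_1=\kappa c_0^3/12$, so that $t:=\mu/\omega\le\kappa c_0^2/6$. Choose $C_1=4/(c_0c_1)$. The error term in (3) is then at most $\mu\theta^2$ whenever $\|X'-X^*\|\le\rho$.

Taking $X'=X^*$ and using (12), we get

$$D(X^+)\le2\mu\rho^2,\qquad\|R(X^+)\|\le3\mu\rho\le\kappa\theta\omega/2.$$

Lemma 2(i) gives $\|X^+-X^*\|\le C_0\theta(1+5t/c_0^2)\le\rho/2$.

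For the centre, let $v=u^+-u^*$, which we may assume is nonzero. Take $X^\circ$ from Lemma 2(ii) with $R(X^\circ)=\kappa\theta\omega\,v/\|v\|$, and let $X'=(1-t)X^++tX^\circ$. The increment $\hat R=R(X')-R(X^+)$ satisfies

$$\langle v,\hat R\rangle\ge\kappa\mu\theta\|v\|/2,\qquad\|\hat R\|\le2\mu\theta.$$

By convexity, $D(X')-D(X^+)\le t\theta^2\omega=\mu\theta^2$. From (3) and (11) we then obtain

$$-\mu\theta^2\le D(X')-D(X^+)-\langle v,\hat R\rangle+\frac{\|\hat R\|^2}{2\mu}\le3\mu\theta^2-\frac{\kappa\mu\theta\|v\|}2.$$

Hence $\|u^+-u^*\|\le8\theta/\kappa\le\rho/2$.

### 4.2. Removing the Smoothing

Suppose now that both errors are at most $\rho\le1$, and put $\omega=\max(\rho,\delta)$. We keep the centre fixed and run stages $j=0,1,\dots,\lceil\log_8(1/\omega)\rceil$ with

$$\mu_j=\rho\,64^{-j},\qquad n_j=\lceil C_2\,2^{-j}/\omega\rceil,\qquad C_2\ge2.$$

The stages become shorter as the problem becomes less smooth. This is possible because a small residual can be cancelled by a small step towards a distant point, as in Robinson's error bound argument [27].

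Let $X_j$ be the result of stage $j$, let $d_j=\|R(X_j)\|$, and define $s_j$ by

$$D(X_j)+\frac{d_j^2}{4\mu_j}=s_j\,\rho\,\omega^2.$$

Comparison with $X^*$ in (3) and (12) gives $s_0\le2$. By definition $d_j\le2\sqrt{s_j}\,\rho\omega8^{-j}$. Lemma 2(i) with $\theta=\omega$ gives $\|X_j-X^*\|\le C(1+s_j)\omega$.

If $j$ is not the last stage, then $\theta=4^j\omega$ lies in $[\delta,1]$. Choose $X^\circ$ from Lemma 2(ii) so that $R(X^\circ)$ has norm $\kappa\theta^2$ and points opposite to $R(X_j)$. Set

$$X'=(1-t)X_j+tX^\circ,\qquad t=\frac{d_j}{d_j+\kappa\theta^2}.$$

If $d_j=0$, simply take $X'=X_j$. Then $R(X')=0$, so for every $\mu$,

$$f_\mu(X';u)-f^*=D(X')\le D(X_j)+d_j\theta/\kappa\le\big(s_j+C\sqrt{s_j}\,2^{-j}\big)\rho\omega^2.$$

Furthermore,
$$\|X'-X_j\|\le C(1+s_j)d_j/\theta\le C(1+s_j)^{3/2}\rho\,32^{-j}.$$

Using $X'$ in (3) and (12) for stage $j+1$ gives

$$s_{j+1}\le s_j+C\sqrt{s_j}\,2^{-j}+\frac{C(1+s_j)^3}{C_2^2}\,4^{-j}+64^{-j}. \tag{13}$$

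If the third term is at most $4^{-j}$, then $\sqrt{s_{j+1}}\le\sqrt{s_j}+C2^{-j}$. As long as this holds, $s_j$ stays below a constant $\bar s$ that does not depend on $C_2$. Choose $C_2$ so large that the third term is at most $4^{-j}$ whenever $s_j\le\bar s$. By induction, $s_j\le\bar s$ for all $j$.

After the last stage, both $D(X)$ and $\|R(X)\|$ are at most $C\rho\omega^2$. The point $x-R(X)$ is feasible, and by (9),

$$\|x-R(X)\|_1-f^*\le C\rho\omega^2. \tag{14}$$

The two phases together form the following method.

> Algorithm: **Recentre**
>
> Given $K\ge1$, set $X=0$, $u=0$, $\rho=\rho_0$
>
> Repeat while $\rho>2^{-\delta K}/K$
>
> $\qquad\mu=c_1(\rho+\delta)$
>
> $\qquad X=\textbf{FISTA}(X,u,\mu,\lceil C_1/(\rho+\delta)\rceil)$
>
> $\qquad u=u-R(X)/\mu,\quad\rho=\rho/2$
>
> Set $\omega=\max(\rho,\delta)$
>
> Repeat for $j=0,1,\dots,\lceil\log_8(1/\omega)\rceil$
>
> $\qquad X=\textbf{FISTA}(X,u,\rho\,64^{-j},\lceil C_22^{-j}/\omega\rceil)$
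>
> Return $x-R(X)$

In the first loop, the stages with $\rho\ge1/K$ cost $\mathcal O(K)$ products in total. At most $\delta K+1$ stages remain. Each costs $\mathcal O(K)$ if $\delta K\le1$, and $\mathcal O(1/\delta)$ otherwise. The second loop costs $\mathcal O(1/\omega)=\mathcal O(K)$. The total is therefore $\mathcal O(K)$.

By (14), the error is at most $CK^{-3}(1+\delta K)^22^{-\delta K}$. Taking $K$ to be a large constant multiple of $k$, the output in the limit problem satisfies

$$\|x\|_1-f^*\le\tfrac12k^{-3}e^{-\delta k}. \tag{15}$$

## 5. INCOHERENT DICTIONARIES

It remains to transfer (10) and (15) to a sequence of dictionaries with $\chi\to0$. Let $M=(P-\alpha I)/s$. This matrix satisfies (4), has bounded operator norm, and has entries $\mathcal O(\chi)$. The diagonal of (4) shows that $N\to\infty$. All limits of random quantities in this section are in probability.

### 5.1. Graph Sums

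Let $G=(V,E)$ be a finite connected multigraph with even degrees, possibly with loops. Define

$$S(G)=\frac1N\sum_{i:V\to\{1,\dots,N\}}\ \prod_{vv'\in E}M_{i(v)i(v')}.$$

**Lemma 3.** *$S(G)$ converges to a limit that depends only on $G$ and $\alpha$.*

*Proof.* A single vertex without edges gives $S(G)=1$. Otherwise, follow an Euler circuit and give each visit to a vertex its own summation index. The indices $i,j$ of two successive visits to the same vertex can be forced to agree by inserting $\mathbb E\varepsilon_i\varepsilon_j$, where $\varepsilon$ is a fresh vector of independent random signs. Thus

$$S(G)=N^{-1}\,\mathbb E\operatorname{tr}(\Sigma_1M\Sigma_2M\cdots\Sigma_{|E|}M),$$

with random diagonal sign matrices $\Sigma_j$. So $S(G)$ is bounded, a special case of [28]. For a loop, the corresponding factor $M$ may be replaced by its diagonal. Hence $S(G)=\mathcal O(\chi)$ if $G$ has a loop.

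We use induction on $|E|$ and assume that there are no loops. If some vertex has degree two, summing over its index produces $M^2=I+\nu M$. This expresses $S(G)$ through two connected graphs with even degrees and fewer edges.

In the remaining case all degrees are at least four, and we show that $S(G)=\mathcal O(\chi)$. Every edge cut has even positive size. If there is no cut of size two, put $W=V$.

Otherwise, let $W$ be an inclusion-minimal vertex set with exactly two outgoing edges, so that $|W|\ge2$. The Euler circuit leaves $W$ once, traverses everything outside, and returns. Summing over the indices outside $W$ replaces this excursion by one new edge, possibly a loop. The new edge carries a matrix of the form $\mathbb E[M\Sigma M\cdots\Sigma'M]$, which has bounded operator norm.

In the resulting graph on $W$, every cut has the same size as a cut of $G$ around a proper subset of $W$. The graph is therefore 4-edge-connected. By the Nash-Williams–Tutte theorem [29], such a multigraph contains two edge-disjoint spanning trees.

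The graph has at least $2|W|$ edges, and the trees use $2|W|-2$. So some edge outside both trees carries $M$. Bound its entries by $\mathcal O(\chi)$, and the entries on the other edges outside the trees by constants. Then apply the Cauchy–Schwarz inequality to separate the two trees. For each tree, the sum of the products of squared entries is $\mathcal O(N)$, as one sees by summing over leaves one at a time. Hence $S(G)=\mathcal O(\chi)$. ∎

### 5.2. Convergence of the Iterates

Define vectors $q^N,g_q^N\in\mathbb R^N$ recursively. The vector $q^N$ is the polynomial $q$ evaluated coordinatewise at $y$ and the earlier vectors $g^N$, and $g_q^N=Mq^N$. Extend this by linearity to define $\pi^N$ for each finite combination $\pi$ of basis elements. By (4), we have $(M\pi)^N=M\pi^N$ exactly.

Consider an empirical moment of even total degree of $y$ and finitely many $g_q^N$. Expanding the recursion writes it as a fixed linear combination of normalized sums over labellings of trees. Each edge carries $M$ and each vertex carries some factors of $y$. Because the polynomials $q$ are odd, the number of edges plus factors at each vertex is even.

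Take the expectation by the moment–cumulant formula. Each term identifies the vertices whose factors of $y$ lie in a common block, and only blocks of even size contribute. The resulting graphs are connected and have even degrees. By Lemma 3, the mean converges to a limit that is the same for all sequences of dictionaries. In the variance, only terms that join the two copies of the tree remain, and each is $\mathcal O(1/N)$. So the moment itself converges to that limit.

To identify the limit we may use any one sequence. Take $P$ uniformly distributed among projections of rank $\lfloor\alpha N\rfloor$, independently of $y$. Concentration on the sphere gives $\chi\to0$ almost surely. We use the conditioning argument of [10, 14].

List the relevant polynomials $q_1,q_2,\dots$ by level, including all those on which they depend. Condition on $y$ and on $g_{q_i}^N$ for $i<j$. The span $\mathcal V$ of the vectors $q_i^N,g_{q_i}^N$ with $i<j$ is invariant under $P$. On $\mathcal V^\perp$, the projection is still uniformly distributed, with rank $\alpha N+\mathcal O(1)$.

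By induction, these vectors and $q_j^N$ are asymptotically orthonormal and have convergent empirical moments. Let $q'$ be the component of $q_j^N$ in $\mathcal V^\perp$. Then $\langle q',Mq'\rangle\to0$, and $\|Mq'\|\to1$ by (4). The part of $Mq'$ orthogonal to $q'$ has a uniformly distributed direction in the orthogonal complement of $\mathcal V$ and $q'$.

It follows that $g_{q_j}^N$ is $1+o(1)$ times a fresh standard Gaussian vector, plus a combination of $q_j^N$ and earlier vectors with vanishing coefficients. This completes the induction, and shows that the limiting moments are those of $(Y,(g_q))$.

This law is determined by its moments. Hence, for every sequence of dictionaries, the average of any even continuous function of polynomial growth of $y$ and finitely many $g_q^N$ converges to the corresponding expectation.

**Theorem 2.** *If $\chi\to0$, every statistic of the vectors produced by a first-order method converges to its value when the method is run in $H$.*

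*Proof.* Say that $v^N$ *represents* $v\in H$ if, for each $\varepsilon>0$, there is a finite combination $\pi$ with $\|v-\pi\|<\varepsilon$ and $\Pr(\|v^N-\pi^N\|>\varepsilon)\to0$.

For finitely many vectors $\pi^N$, the joint empirical law, symmetrized under a change of sign, converges in the quadratic Wasserstein distance. By the triangle inequality, the same holds for representing vectors. Their statistics therefore converge.

The vector $y$ represents $Y$, so it suffices to check that each instruction preserves representation. For instruction 2 this follows from the convergence of statistics. For instruction 3 it follows from $(P\pi)^N=P\pi^N$ and $\|P\|\le1$.

For instruction 1, replace the arguments of $F$ by nearby $\pi_1,\dots,\pi_j$, using the Lipschitz property. Since $F$ is odd, $F(\pi_1,\dots,\pi_j)$ belongs to $H$ and is close to some $\pi$. Finally,
$$\|F(\pi_1^N,\dots,\pi_j^N)-\pi^N\|\to\|F(\pi_1,\dots,\pi_j)-\pi\|,$$
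because the squared difference is an even continuous function of polynomial growth. ∎

### 5.3. Convergence of the Optimal Value

By a diagonal argument, every element of $H$ has a representing sequence. Applying this to $x^*$ gives $f_N^*\le f^*+o(1)$.

The reverse inequality needs another idea. We have no bound on the Euclidean norm of a minimizer of (1), and a vector representing $u^*$ may violate some constraints in (2). We show that a small fraction of those constraints cannot matter, whatever the projection $P$.

Let $K$ be the feasible set in (2), and let $G_y(u)=\langle y,u\rangle-\delta\|u\|$. For $S\subset\{1,\dots,N\}$, put

$$K_S=\{u\in\operatorname{ran}P:\ \|u\|\le2,\ |u_i|\le1\text{ for }i\notin S\}.$$

**Lemma 4.** *For each $t>0$ and all sufficiently small $\varepsilon>0$, with probability tending to one,*
$$\max_{|S|\le\varepsilon N}\ \max_{u\in K_S}G_y(u)\le f_N^*+t.$$

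*Proof.* Both maxima, including the one defining $f_N^*$, are 2-Lipschitz in $y$. After clipping $y$ at a large constant level $L$, we may therefore assume $|y_i|\le L$.

Fix $S$, and let $\Pi$ be the restriction to the coordinates in $S$. The symmetric convex set $\Pi K_S$ is covered by at most $(3/\varepsilon)^{|S|}$ translates of $\varepsilon\Pi K_S$. Their nonempty preimages in $K_S$ will be called cells. For a cell $U$, put $h_U(y)=\max_UG_y$.

Let $u,u'\in U$ attain $h_U(y)$ and $h_U(-y)$. Since $\Pi(u-u')/2\in\varepsilon\Pi K_S$, there is $u''\in K_S$ such that $v=(u-u')/2-\varepsilon u''$ vanishes on $S$. As $v\in(1+\varepsilon)K_S$, we have $v/(1+\varepsilon)\in K$. Therefore

$$\frac{h_U(y)+h_U(-y)}2\le G_y\Big(\frac{u-u'}2\Big)\le(1+\varepsilon)f_N^*+2\varepsilon(\|y\|+\delta).$$

The law of $y$ is symmetric, $f_N^*\le\|y\|$ and $\mathbb E\|y\|\le1$. Taking expectations gives $\mathbb Eh_U\le\mathbb Ef_N^*+5\varepsilon$.

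Each $h_U$, and also $f_N^*$, is a convex function of $y$ with Lipschitz constant $2/\sqrt N$ in the unnormalized Euclidean norm. By Talagrand's inequality for independent bounded variables [30], each differs from its mean by more than $t'$ with probability at most $C\exp(-cNt'^2/L^2)$.

Over all $S$, there are at most $\exp(CN\varepsilon\log(1/\varepsilon))$ cells. For small $\varepsilon$, a union bound proves the claim. ∎

*Proof of Theorem 1.* Let $u^N$ represent $u^*$. Replacing it by $Pu^N$, we may assume that $u^N\in\operatorname{ran}P$. Since $|u^*|\le1$, the average of $(|u_i^N|-1)_+^2$ tends to zero. So, with probability tending to one, $u^N/(1+\varepsilon)$ belongs to some $K_S$ with $|S|\le\varepsilon N$.

By (7), $G_y(u^N)\to f^*$. Lemma 4 now gives $f_N^*\ge f^*-o(1)$, and hence $f_N^*\to f^*$.

The value $f(x)$ is a continuous function of statistics. By Theorem 2, the error $f(x)-f_N^*$ of any first-order method converges to its error in the limit problem. Part (a) follows from (15). Part (b) follows from (10), after halving $c$. ∎

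## 6. CONCLUSIONS

We found the first-order complexity of ℓ₁-norm minimization for random signals in deterministic tight frames, in the limit of vanishing coherence. The best error after $k$ products is of order $k^{-3}e^{-\Theta(\delta k)}$. It is attained by first moving the centre of the smoothing, and then lowering the smoothness parameter over stages of decreasing length. For a cosine basis joined with a wavelet basis of fixed depth, accuracy $\epsilon$ thus costs $\mathcal O(\epsilon^{-1/3}N\log N)$ operations, with high probability, once $N$ is large enough.

The results are asymptotic: we do not estimate how small the coherence must be for a given accuracy. The constants in the schedule depend on the signal law and have not been tuned. The lower bound concerns the class of methods in Sec. 2. We have not determined the rate of the particular schedule in [4], and total variation denoising lies outside our assumptions.
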